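\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\NashGap}{NashGap}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert_1}

\title{Experts as Subsets: On the Hardness of Tight Exploitability Bounds in Multi-Agent Imitation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-agent imitation learning, a policy can be close to an expert equilibrium and still be exploitable. Bergerault, Cevher and Mehr (2026) study the smallest Nash gap compatible with a given occupancy matching error. Their main hardness theorem states that computing it is PPAD-hard, already for bimatrix games. Their argument deletes actions one at a time, solves a linear program, and relies on the PPAD-completeness of two-player equilibria. In this paper, we give a short proof that needs none of these steps. We place the reciprocals of a list of integers on the diagonal of a common payoff matrix. Equilibria then correspond to subsets of the list, and the distance between two equilibria is determined by a ratio of subset sums. One evaluation of the bound therefore solves \textsc{Partition}. This proves NP-hardness, even for cooperative games, and PPAD-hardness follows.
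\end{abstract}

\section{Introduction}

Imitation learning fits a policy to demonstrations, often by bringing its occupancy measure close to that of an expert \citep{ho2016}. When the expert is a Nash equilibrium, one also wants the learned policy to have a small \emph{Nash gap}: no player should gain much by deviating from it. It is therefore natural to ask what the matching error reveals about this gap.

\citet{bergerault2026} formalize the best case through a quantity $m_\rho(G,\epsilon_\rho)$, the least Nash gap of a policy whose matching error to some equilibrium of the game $G$ equals $\epsilon_\rho$. Their Theorem~3 states that computing $m_\rho$ is PPAD-hard for bimatrix games, and their Corollary~2 carries this over to Markov Games.

In this work, we prove that theorem by asking only whether $m_\rho$ is zero. This happens when two equilibria lie at distance exactly $\epsilon_\rho$, and such a pair is hard to detect even in a game whose equilibria all have a closed form. Our contributions are the following:
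\begin{itemize}
\item In Section~\ref{sec:hardness}, we prove that computing $m_\rho$ is NP-hard and PPAD-hard, already for diagonal common-payoff games. The proof consists of one elementary lemma and one reduction. Its only external ingredient is the NP-completeness of \textsc{Partition}.
\item In Section~\ref{sec:extensions}, we show that the same games give hardness for arbitrarily small matching errors, for the fixed error $3/2$, and for outputs of finite precision. The main proof does not depend on these additions.
\end{itemize}

\section{Previous work}

\paragraph{Exploitability in Multi-agent Imitation Learning.} \citet{tang2024} show that even exact occupancy matching can leave a policy exploitable. The quantity $m_\rho$ and the PPAD-hardness statement are due to \citet{bergerault2026}, whose argument is the only earlier one we know of. It queries an oracle for $m_\rho$ on an adaptively chosen sequence of games, suppressing one action at a time in order to isolate the supports of an approximate equilibrium. A linear program is then used to pass from supports to strategies, and hardness is inherited from the theorem of \citet{chen2009}.

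\paragraph{Hardness of Finding a Second Equilibrium.} Deciding whether a bimatrix game has more than one equilibrium is NP-hard \citep{gilboa1989,conitzer2002}. \citet{austrin2011} relate the search for two distant approximate equilibria to the hidden clique problem. These results are the closest to ours, and the idea of drawing hardness from a second equilibrium comes from this literature. Indeed, \eqref{eq:zero} below can be combined with Theorem~1 of \citet{conitzer2002} to get NP-hardness at $\epsilon_\rho=2$. That route leaves the work to their satisfiability game, which has four kinds of actions and eleven payoff rules, and whose equilibria are classified by a case analysis.

\paragraph{Diagonal Games and Subset Sums.} A coordination game with $d$ positive diagonal payoffs and zeros elsewhere has one equilibrium for each nonempty set of actions. This fact is folklore, and such games attain the bound $2^d-1$ of \citet{quint1995}. Padding a list of integers with a large item, and reducing search to decision one bit at a time, are also standard.

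\medskip
What we add is the observation that occupancy distances in diagonal games encode ratios of subset sums. With it, no earlier hardness result about games is needed.

\section{Preliminaries}

\subsection{Bimatrix games and the Nash gap}

A bimatrix game $G=(A_1,A_2)$ on the actions $[d]=\{1,\dots,d\}$ consists of two payoff matrices in $[-1,1]^{d\times d}$. A policy $\pi=(x,y)$ is a pair of probability vectors on $[d]$, and $\Pi$ is the set of policies. The game has a single state, so the occupancy measure of $\pi$ is the joint action distribution $\rho_\pi=xy^\top$. All $\ell_1$ norms are entrywise.

\begin{definition}[Nash gap]
The Nash gap of $\pi=(x,y)$ is the larger of the two players' regrets:
\[
\NashGap(\pi)=\max\Big\{\max_i\,(A_1y)_i-x^\top A_1y,\;\; \max_j\,(x^\top A_2)_j-x^\top A_2y\Big\}.
\]
The policies with zero gap are the Nash equilibria, and $\Pi^E$ denotes the set of them.
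\end{definition}

\begin{definition}[Tight Nash gap lower bound, \citealp{bergerault2026}]\label{def:m}
For $\epsilon_\rho\ge0$, let
\[
m_\rho(G,\epsilon_\rho)=\min\big\{\NashGap(\pi):\ \pi^E\in\Pi^E,\ \pi\in\Pi,\ \norm{\rho_\pi-\rho_{\pi^E}}=\epsilon_\rho\big\},
\]
with $\min\emptyset=+\infty$.
\end{definition}

The equality constraint is part of the original definition; with an inequality, the choice $\pi=\pi^E$ would always give zero. The Nash gap is continuous and the feasible pairs $(\pi^E,\pi)$ form a compact set, so the minimum is attained whenever that set is nonempty. Hence
\begin{equation}\label{eq:zero}
m_\rho(G,\epsilon_\rho)=0\iff \norm{\rho_\pi-\rho_{\pi'}}=\epsilon_\rho\ \text{ for some }\pi,\pi'\in\Pi^E.
\end{equation}

\subsection{Measuring computational hardness}

Inputs are rational numbers written in binary. A problem is NP-hard (respectively PPAD-hard) if every problem in NP (respectively PPAD) can be solved in polynomial time with an oracle for it. The reduction of \citet[Appendix~B.4]{bergerault2026} is an oracle reduction of this same kind.

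We use only one property of the class PPAD \citep{papadimitriou1994}, which is immediate from its definition: its problems always have solutions, and these have polynomial length and can be checked in polynomial time. Our source of hardness is the following problem, which is NP-complete \citep{karp1972}.

\begin{definition}[\textsc{Partition}]
Given positive integers $w_1,\dots,w_k$ with even sum $2t$, decide whether $\sum_{i\in I}w_i=t$ for some $I\subseteq[k]$.
\end{definition}

\section{Hardness of tight lower bounds from diagonal games}\label{sec:hardness}

By \eqref{eq:zero}, any method for computing $m_\rho$ also answers the following question:
\begin{center}
\textit{Does the game have two equilibria at a prescribed distance?}
\end{center}
We first compute all such distances in a diagonal game, and then prescribe one that encodes \textsc{Partition}.

\subsection{Equilibria of diagonal games and their distances}

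For positive integers $w_1,\dots,w_d$, let $G_w$ be the cooperative game
\[
A_1=A_2=\operatorname{diag}(1/w_1,\dots,1/w_d).
\]
Write $w(S)=\sum_{i\in S}w_i$. For nonempty $S\subseteq[d]$, let $x^S$ be the distribution that gives each $i\in S$ probability $w_i/w(S)$, and let $\pi^S=(x^S,x^S)$.

\begin{lemma}\label{lem:diag}
The Nash equilibria of $G_w$ are exactly the policies $\pi^S$ with $\emptyset\ne S\subseteq[d]$. Moreover,
\[
\norm{\rho_{\pi^S}-\rho_{\pi^T}}=2-2\,\theta(S,T)^2,\qquad\text{where}\quad\theta(S,T)=\frac{w(S\cap T)}{\max\{w(S),w(T)\}}.
\]
\end{lemma}

\begin{proof}
Against an opponent playing $y$, action $i$ pays $y_i/w_i$. For $y=x^S$, this is $1/w(S)$ inside $S$ and zero outside, so $\pi^S$ is an equilibrium.

Conversely, let $(x,y)$ be an equilibrium. The actions with positive payoff are exactly those in the opponent's support. Each support is thus contained in the other, and both equal some set $S$. Each player is indifferent among the actions of $S$, so $y_i/w_i$ and $x_i/w_i$ are constant on $S$. Hence $x=y=x^S$.

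Finally, the entrywise minimum of $\rho_{\pi^S}$ and $\rho_{\pi^T}$ equals $w_iw_j/\max\{w(S),w(T)\}^2$ when $i,j\in S\cap T$, and zero elsewhere. Its entries sum to $\theta(S,T)^2$. Summing $|a-b|=a+b-2\min\{a,b\}$ over all entries gives the formula.
\end{proof}

\subsection{Reduction from Partition}

\begin{theorem}\label{thm:main}
Computing $m_\rho(G,\epsilon_\rho)$ from a bimatrix game $G$ and an error $\epsilon_\rho$ is NP-hard and PPAD-hard. Both claims hold even if $G$ is a diagonal common-payoff game and one only asks whether $m_\rho(G,\epsilon_\rho)=0$.
\end{theorem}

\begin{proof}
Take a \textsc{Partition} instance $w_1,\dots,w_k$ with sum $2t$. Append the weight $w_{k+1}=t+1$, so that the total becomes $W=3t+1$, and set
\[
\theta_0=\frac{W-t}{W},\qquad \epsilon_\rho=2-2\theta_0^2.
\]
The pair $(G_w,\epsilon_\rho)$ is computable in polynomial time. By \eqref{eq:zero} and Lemma~\ref{lem:diag}, we have $m_\rho(G_w,\epsilon_\rho)=0$ if and only if $\theta(S,T)=\theta_0$ for some nonempty $S,T\subseteq[k+1]$.

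If $I\subseteq[k]$ has weight $t$, then $S=[k+1]$ and $T=S\setminus I$ satisfy $\theta(S,T)=\theta_0$.

Conversely, suppose that $\theta(S,T)=\theta_0$. The fraction $(W-t)/W$ is in lowest terms, because $\gcd(t,W)=1$. The denominator $\max\{w(S),w(T)\}$ is therefore a positive multiple of $W$. It is also at most $W$, so it equals $W$, and $w(S\cap T)=W-t$. The complement of $S\cap T$ then has weight $t$. It cannot contain $k+1$, since $w_{k+1}>t$, so it solves the \textsc{Partition} instance. This proves NP-hardness.

Now fix a problem in PPAD. Whether a given instance has a solution beginning with a given string is a question in NP, so one oracle call answers it. Start from the empty string. Until the current string is a solution, append a bit for which the answer remains yes. This finds a solution with polynomially many calls, which proves PPAD-hardness.
\end{proof}

Theorem~\ref{thm:main} contains Theorem~3 of \citet{bergerault2026}. As in their paper, it extends to Markov Games by repeating the game. There, Definition~\ref{def:m} is read with stationary product policies, discounted values, and normalized state-action occupancy measures.

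\begin{corollary}
For any fixed number of players $n\ge2$ and discount factor $\gamma\in[0,1)$, computing $m_\rho$ for Markov Games is NP-hard and PPAD-hard.
\end{corollary}

\begin{proof}
Play $G_w$ forever in a single state, and give each additional player one action and zero reward. Occupancy measures are unchanged, and every Nash gap is multiplied by $1/(1-\gamma)$. Thus $m_\rho$ vanishes on the same instances.
\end{proof}

\section{Hardness under small errors and finite precision}\label{sec:extensions}

The proof of the main theorem is now complete. We next check that its conclusion does not depend on unusual values of $\epsilon_\rho$, or on how a real output is represented.

\paragraph{Small errors.} For an integer $K\ge3$, append $w_{k+1}=(K-2)t+1$ instead, so that $W=Kt+1$. The reduction used only $w_{k+1}>t$ and $\gcd(t,W)=1$, and both still hold. Now $\epsilon_\rho=2(1-\theta_0)(1+\theta_0)<4t/W<4/K$. Theorem~\ref{thm:main} therefore remains true when $\epsilon_\rho$ must lie below any fixed positive threshold.

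\paragraph{Feasibility.} Our instances never use the convention $\min\emptyset=+\infty$. Each player has at least two actions, so any expert gives some joint action probability at most $1/4$. The corresponding pure policy has matching error at least $3/2$, whereas $\epsilon_\rho<4/3$. Since $\Pi$ is connected, some policy has error exactly $\epsilon_\rho$ to that expert.

\paragraph{A fixed error.} By \eqref{eq:zero} and Lemma~\ref{lem:diag}, $m_\rho(G_w,3/2)=0$ if and only if $\theta(S,T)=1/2$ for some $S,T$. This holds exactly when two disjoint nonempty sets $I,J$ have equal weight. Given $I$ and $J$, take $S=I\cup J$ and $T=I$. Given $S$ and $T$ with $w(S)\ge w(T)$, take $I=S\cap T$ and $J=S\setminus T$. Deciding whether such $I,J$ exist is NP-complete \citep{woeginger1992}, so Theorem~\ref{thm:main} also holds with $\epsilon_\rho$ fixed to $3/2$.

\paragraph{Finite precision.} The earlier reduction compares exact oracle values, and ours tests an exact value against zero. The next lemma shows that $O(\log W)$ bits of the value suffice.

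\begin{lemma}\label{lem:gap}
In the proof of Theorem~\ref{thm:main}, if the \textsc{Partition} instance has no solution, then $m_\rho(G_w,\epsilon_\rho)\ge1/(8W^4)$.
\end{lemma}

\begin{proof}[Proof outline]
A policy with Nash gap $\eta$ is within occupancy distance $8W^2\eta$ of an equilibrium. When there is no solution, every distance between equilibria differs from $\epsilon_\rho$ by at least $1/W^2$. The triangle inequality combines the two estimates. Appendix~\ref{app:gap} gives the complete proof.
\end{proof}

Consequently, it is NP-hard and PPAD-hard to compute $m_\rho$ to additive error $2^{-b}$, where $b$ is given in unary.

\section{Conclusion}

We have shown that the hardness of the tight Nash gap lower bound follows from a distance formula for diagonal games. Every pure diagonal profile of these games is an equilibrium, so the bound is hard to evaluate even when an expert is trivial to find. The difficulty lies in choosing two experts at the prescribed distance.

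Since \textsc{Partition} is only weakly NP-hard, our reduction needs payoffs written in binary, and the gap in Lemma~\ref{lem:gap} can be exponentially small in the input length. Neither the original theorem nor ours addresses approximation of $m_\rho$ to constant additive error, which is a natural next question.

\appendix

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

\begin{proof}
Let $\pi=(x,y)$ have matching error $\epsilon_\rho$ to an equilibrium $\pi^T$, and put $\eta=\NashGap(\pi)$. We first round $\pi$ to an equilibrium, and then compare distances.

\medskip\noindent
\emph{1) The policy $\pi$ is close to an equilibrium.}
Let $u=\max_i x_i/w_i$ and $v=\max_i y_i/w_i$. Both are at least $1/W$, since $x$ and $y$ each sum to one. Write $x_i=uw_ip_i$ and $y_i=vw_iq_i$, with $p_i,q_i\in[0,1]$. The first player's regret is
\[
\sum_i x_i\,(v-y_i/w_i)=uv\sum_i w_ip_i(1-q_i),
\]
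and the second player's is the same with $p$ and $q$ exchanged. Adding the two regrets gives
\[
\sum_i w_i\,(p_i+q_i-2p_iq_i)\le 2W^2\eta.
\]
Let $S=\{i:p_i+q_i\ge1\}$, and let $z$ be its indicator vector. The set $S$ is nonempty because some $p_i$ equals $1$. We claim that
\[
|p_i-z_i|+|q_i-z_i|\le 2\,(p_i+q_i-2p_iq_i).
\]
For $i\notin S$, this follows from $4p_iq_i\le(p_i+q_i)^2\le p_i+q_i$. For $i\in S$, apply the same inequalities to $1-p_i$ and $1-q_i$; this substitution leaves $p_i+q_i-2p_iq_i$ unchanged. Therefore
\[
\sum_i w_i\big(|p_i-z_i|+|q_i-z_i|\big)\le4W^2\eta.
\]
For nonzero vectors $a$ and $c$, the triangle inequality gives
\[
\norm{\frac{a}{\norm{a}}-\frac{c}{\norm{c}}}\le\frac{\big|\norm{c}-\norm{a}\big|+\norm{a-c}}{\norm{c}}\le\frac{2\norm{a-c}}{\norm{c}}.
\]
Take $c=(w_iz_i)_i$, whose norm is $w(S)\ge1$, and take $a=(w_ip_i)_i$ and $a=(w_iq_i)_i$ in turn. Since $\rho_\pi-\rho_{\pi^S}=(x-x^S)y^\top+x^S(y-x^S)^\top$, we obtain
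\[
\norm{\rho_\pi-\rho_{\pi^S}}\le\norm{x-x^S}+\norm{y-x^S}\le8W^2\eta.
\]

\medskip\noindent
\emph{2) Distances between equilibria stay away from $\epsilon_\rho$.}
Put $\theta=\theta(S,T)$. As the instance has no solution, the proof of Theorem~\ref{thm:main} shows that $\theta\ne\theta_0$. Both are fractions with denominator at most $W$, so $|\theta-\theta_0|\ge1/W^2$. Using the triangle inequality, Lemma~\ref{lem:diag} and $\theta_0>1/2$, we get
\[
8W^2\eta\ \ge\ \Big|\norm{\rho_{\pi^S}-\rho_{\pi^T}}-\epsilon_\rho\Big|\ =\ 2\,|\theta-\theta_0|\,(\theta+\theta_0)\ \ge\ \frac1{W^2}.
\]
Hence $\eta\ge1/(8W^4)$ for every feasible pair $(\pi^T,\pi)$.
\end{proof}

\end{document}
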